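\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The efficiency of product designs in incomplete response surface models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Design problems in enzyme inhibition kinetics lead to incomplete response surface models, that is, to linear models spanned by a set of monomials with missing terms. Optimal designs for such models are rarely known, and a common remedy is to optimise over product designs only. We determine how much this restriction can cost. Consider all models in $d$ factors with degree at most $n$ in each factor. On every box, the worst-case $D$-efficiency of the best product design has the exact order $(\log n)^{-(d-1)}$. If one design has to serve all these models, the order is $(\log n)^{-d}$, and it is attained by an explicit product design. For an individual coefficient the worst-case efficiency of product designs drops to the order $n^{-(d-1)}$. The main tool is a determinant inequality: in any design, one factor can be made independent of the others at the cost of a single logarithm.
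\end{abstract}

\section{Introduction}\label{sec1}

Under non-competitive inhibition the velocity of an enzyme reaction is described by
\begin{equation}\label{rate}
\eta(S,I)=\frac{V S}{(K_m+S)(1+I/K_{ic})},
\end{equation}
where $S$ and $I$ are the concentrations of substrate and inhibitor. \cite{sdkm} observed that the substitution $x=S/(K_m+S)$, $y=1/(1+I/K_{ic})$ turns the locally optimal design problem for \eqref{rate} into a design problem for the linear model with regression functions
\begin{equation}\label{three}
xy,\quad x^2y,\quad xy^2
\end{equation}
on a rectangle. They derived optimal designs for this particular ``incomplete'' model. They also pointed out that incomplete models are very hard to treat in general, and that the earlier work on them is confined to product designs.

Product designs are attractive because they are run on a grid and have one-dimensional ingredients. They are $D$-optimal in additive models with a constant term, in tensor product models and in models with a hierarchy of complete interactions [see \cite{rafmys} and \cite{schwabe}]. \cite{limstu} found the best product designs for complete polynomial models on the cube and computed their efficiencies for small degrees. \cite{dr96,dr97,dr00} constructed optimal product designs for classes of polynomial models with missing terms, and \cite{sw97,sw99} obtained efficiency formulas and bounds for particular interaction structures. These results suggest that little is lost by using a product design, but they give no such guarantee for an arbitrary set of monomials. The only general guarantee known to us follows from the equivalence theorem: with $d$ factors and degree at most $n$ in each, some product design has efficiency at least $(n+1)^{-(d-1)}$.

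In this paper we ask how inefficient the best product design can be in an incomplete response surface model. The answer depends on the criterion. Up to factors $C^{\pm d}$ with an absolute constant $C$, the worst-case efficiencies for large $n$ are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
criterion & design & efficiency\\
\hline
$D$ & best product design for the given model & $(\log n)^{-(d-1)}$\\
$D$ & best common design for all models & $(\log n)^{-d}$\\
one coefficient & best product design for the given model & $n^{-(d-1)}$\\
\hline
\end{tabular}
\end{center}
Thus product designs can be arbitrarily inefficient even for two factors. For the $D$-criterion, however, the elementary bound can be improved exponentially, whichever monomials are missing. The extremal models have the same form as \eqref{three}: a monomial times a polynomial in which no lower order term is missing. For every model of this form on the unit cube we determine the efficiency of the best product design, and we give an explicit design that is $D$-optimal, both up to a factor that depends only on $d$.

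Our method uses a second change of variables. On a logarithmic scale monomials become exponentials, and every incomplete model becomes invariant under shifts. Shift invariance is a known source of bounds for Christoffel functions of exponential sums, and of sampling schemes which do not depend on the frequencies [see \cite{be06}, \cite{erd}, \cite{chenprice}, \cite{avron} and \cite{emm}]. Those arguments can be adapted to the lower bound in the second line of the table, and we claim little novelty for that inequality. They require averaging over all factors, at the cost of $d$ logarithms. For the first line we need a different argument, which averages over one factor and leaves the joint distribution of the others untouched.

Section \ref{sec2} fixes the notation. Section \ref{sec3} contains the results for the $D$-criterion, and Section \ref{sec4} treats individual coefficients. The proofs of the theorems are collected in Section \ref{sec5}.

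\section{Incomplete response surface models}\label{sec2}

Let $\X=[a_1,b_1]\times\dots\times[a_d,b_d]\subset\mathbb{R}^d$ be a box with $a_i<b_i$, and let $n\ge1$. A \emph{model of degree at most $n$} is a non-empty set $\A\subset\{0,\dots,n\}^d$. It stands for the regression
\[
Y=\sum_{\alpha\in\A}\theta_\alpha x^\alpha+\varepsilon,\qquad x^\alpha=x_1^{\alpha_1}\cdots x_d^{\alpha_d},\quad x\in\X,
\]
with uncorrelated errors of constant variance. We write $m=|\A|$ and $f(x)=(x^\alpha)_{\alpha\in\A}$. A design is a probability measure $\xi$ on $\X$, and its information matrix is
\[
M(\xi)=\int_\X f(x)f^T(x)\,d\xi(x).
\]
A \emph{product design} has the form $\xi_1\otimes\dots\otimes\xi_d$. It is convenient to admit measures with infinite support. This changes nothing, since by Carath\'eodory's theorem every design has a finitely supported counterpart with the same information matrices in all models of degree at most $n$. In a product design each marginal can be replaced by a Gauss quadrature rule with the same moments up to order $2n$, so that $n+1$ levels per factor suffice.

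The $D$-criterion and the $D$-efficiency are
\[
\Phi(\xi)=\{\det M(\xi)\}^{1/m},\qquad
\eff_D(\xi,\A)=\frac{\Phi(\xi)}{\max_{\xi'}\Phi(\xi')},
\]
where the maximum is taken over all designs on $\X$ [see \cite{puk}]. We study the quantities
\begin{equation}\label{PU}
P_n(\X)=\min_{\A}\ \max_{\xi\text{ product}}\eff_D(\xi,\A),\qquad
U_n(\X)=\max_{\xi}\ \min_{\A}\ \eff_D(\xi,\A),
\end{equation}
where $\A$ runs through all models of degree at most $n$. The first is the efficiency that product designs can guarantee when the model is known. The second is the efficiency that an unrestricted design can guarantee when the model is unknown.

As an example, consider \eqref{three} on $[0,1]^2$. The $D$-optimal design has equal masses at $(1/2,1)$, $(1,1/2)$ and $(1,1)$ [\cite{sdkm}, Theorem 3.1], and its determinant is $1/6912$. The product design whose marginals have masses $2/5$ and $3/5$ at $1/2$ and $1$ has determinant $0.0105^2$, and hence efficiency $0.913$.

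\section{A logarithmic transformation and $D$-efficient designs}\label{sec3}

\subsection{Decoupling a single factor}\label{sec31}

We first attach to every interval a design $\nu$ which depends only on $n$. Put
\[
B=2(n+1)^3,\qquad \ell_n=16e\log(eB),
\]
so that $\ell_n$ is of order $\log n$. For an interval $[a,1]$ with $0\le a<1$ consider the transformation
\begin{equation}\label{trafo}
x(t)=\bar a^{\,t/2},\qquad \bar a=\max\Big\{a,\frac1{16n^2}\Big\},
\end{equation}
which maps $[0,2]$ onto $[\bar a,1]$. Let $\nu$ be the image under \eqref{trafo} of the probability density
\begin{equation}\label{dens}
w(t)=\frac{1}{2\log(eB)\,\max\{\delta(t),1/B\}},\qquad \delta(t)=\min\{t,2-t\},\quad 0\le t\le2 .
\end{equation}
This density gives the same mass to every order of magnitude, between $1/B$ and $1$, of the distance from the boundary. An interval which does not contain $0$ in its interior is a multiple of some $[a,1]$, and $\nu$ is rescaled accordingly. If $a<0<b$, the design for $[a,b]$ is the average of the designs for $[a,0]$ and $[0,b]$.

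Let $\nu_i$ be the design obtained in this way for $[a_i,b_i]$. For a design $\xi$ let $\xi_{-i}\otimes\nu_i$ be the design under which $x_i$ has distribution $\nu_i$ and is independent of the other factors, while these have the same joint distribution as under $\xi$.

\begin{theorem}\label{thm1}
For every box $\X$, every model of degree at most $n$, every design $\xi$ and every $i\in\{1,\dots,d\}$,
\[
\Phi(\xi)\le \ell_n\,\Phi(\xi_{-i}\otimes\nu_i).
\]
\end{theorem}

The factor $\ell_n$ does not depend on the box, on the number of factors or on the number of parameters.

\begin{corollary}\label{cor1}
Let $\A$ be a model of degree at most $n$, and let $\xi_1^*$ be the first marginal of a $D$-optimal design for $\A$. Then
\[
\eff_D(\xi_1^*\otimes\nu_2\otimes\dots\otimes\nu_d,\A)\ge\ell_n^{-(d-1)},\qquad
\eff_D(\nu_1\otimes\dots\otimes\nu_d,\A)\ge\ell_n^{-d}.
\]
\end{corollary}

\textbf{Proof.} Start from the $D$-optimal design and apply Theorem \ref{thm1} successively for $i=d,\dots,2$. One more application, with $i=1$, gives the second inequality. \hfill$\Box$

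\subsection{Models with a common monomial factor}\label{sec32}

A finite non-empty set $\Lambda\subset\mathbb{N}_0^d$ is a \emph{lower set} if $\alpha\in\Lambda$ and $0\le\alpha'\le\alpha$ (componentwise) imply $\alpha'\in\Lambda$. In this subsection
\begin{equation}\label{wmodel}
\X=[0,1]^d,\qquad \A=\gamma+\Lambda,
\end{equation}
where $\Lambda$ is a lower set and $\gamma$ is a vector of positive integers. The model \eqref{three} corresponds to $\gamma=(1,1)$ and $\Lambda=\{(0,0),(1,0),(0,1)\}$.

Informally, the factor $x_i^{\gamma_i}$ has the effect that a term of degree $j\le\gamma_i$ is best observed at a distance of about $j/\gamma_i$ from $x_i=1$. We therefore classify the terms by the orders of magnitude of their degrees. Let $\bit(0)=0$, and let $\bit(j)=s$ if $2^{s-1}\le j<2^s$. With $r_i=\lceil\log_2\gamma_i\rceil$, define the \emph{scale} of $\alpha\in\mathbb{N}_0^d$ by
\[
c(\alpha)=\big(\min\{\bit(\alpha_i),r_i\}\big)_{i=1}^d .
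\]
Let $\pi=(\pi_c)$ be the distribution of $c(\alpha)$ when $\alpha$ is uniformly distributed on $\Lambda$, and let $\pi^{(1)},\dots,\pi^{(d)}$ be its marginals. Writing $H$ for the Shannon entropy with natural logarithms, we measure the dependence between the scales by their total correlation
\[
\Delta(\pi)=\sum_{i=1}^dH(\pi^{(i)})-H(\pi).
\]
Finally, let $\mu_c$ be the product design with density
\begin{equation}\label{muc}
\prod_{i=1}^d\sigma_{i,c_i}\,x_i^{\sigma_{i,c_i}-1},\qquad \sigma_{i,s}=\max\{2^{-s}\gamma_i,1\}.
\end{equation}

\begin{theorem}\label{thm2}
There is an absolute constant $C_0$ such that the following statements hold for every model of the form \eqref{wmodel}.
\begin{enumerate}
\item[(1)] The design $\sum_c\pi_c\mu_c$ has $D$-efficiency at least $C_0^{-d}$.
\item[(2)] The best product design satisfies
\[
C_0^{-d}\,e^{-\Delta(\pi)}\le\max_{\xi\ \mathrm{product}}\eff_D(\xi,\A)\le C_0^{d}\,e^{-\Delta(\pi)} .
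\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor2}
In the model \eqref{wmodel} some product design has $D$-efficiency at least $C_0^{-d}\prod_{i=2}^d(1+r_i)^{-1}$. In particular, if the common factor is $x_1\cdots x_d$, as in \eqref{three}, the efficiency is at least $C_0^{-d}$ for every lower set $\Lambda$.
\end{corollary}

\textbf{Proof.} We have $H(\pi)\ge H(\pi^{(1)})$ and $H(\pi^{(i)})\le\log(1+r_i)$. \hfill$\Box$

\subsection{The worst case}\label{sec33}

By Theorem \ref{thm2}, product designs are poor when the scales of the factors are strongly dependent. For $d=2$ this happens when $\Lambda$ is a hyperbolic cross and the common factor has high degree. Such models show that both bounds of Corollary \ref{cor1} have the best possible order.

\begin{theorem}\label{thm3}
There is an absolute constant $C$ such that for every $d$, every box $\X\subset\mathbb{R}^d$ and all $n\ge n_0(\X)$,
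\[
\Big(\frac1{\ell_n}\Big)^{d-1}\le P_n(\X)\le\Big(\frac{C}{\log n}\Big)^{d-1},\qquad
\Big(\frac1{\ell_n}\Big)^{d}\le U_n(\X)\le\Big(\frac{C}{\log n}\Big)^{d}.
\]
The lower bounds hold for all $n\ge1$.
\end{theorem}

It follows that $\ell_n$ in Theorem \ref{thm1} cannot be replaced by a sequence of order $o(\log n)$, whatever designs $\nu_i$ are used. It also follows that for an unknown model the product structure costs only a constant factor, because $\nu_1\otimes\dots\otimes\nu_d$ attains the order of $U_n(\X)$. We have not optimised the constants, and the theorem identifies only the order. For moderate $n$ the elementary bound $P_n(\X)\ge(n+1)^{-(d-1)}$, which is contained in Theorem \ref{thm4} below, is numerically better.

\section{Product designs for estimating individual coefficients}\label{sec4}

The variance of the least squares estimator of $\theta_\alpha$ under the design $\xi$ is proportional to
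\begin{equation}\label{var}
v_\alpha(\xi)=\sup_{\theta:\ \theta_\alpha\neq0}\frac{\theta_\alpha^2}{\theta^TM(\xi)\theta}.
\end{equation}
This equals $e_\alpha^TM^-(\xi)e_\alpha$ if the unit vector $e_\alpha$ lies in the range of $M(\xi)$, and it is infinite otherwise. The efficiency of $\xi$ for estimating $\theta_\alpha$ is $\inf_{\xi'}v_\alpha(\xi')/v_\alpha(\xi)$. The first part of the next theorem records the elementary bound mentioned in the introduction. The second part shows that for this criterion its order cannot be improved.

\begin{theorem}\label{thm4}
\begin{enumerate}
\item[(1)] For every box, every model of degree at most $n$ and every design $\xi$ there is a product design $\tilde\xi$ with
$M(\xi)\le(n+1)^{d-1}M(\tilde\xi)$
in the Loewner ordering. In particular, every coefficient can be estimated by a product design with efficiency at least $(n+1)^{-(d-1)}$.
\item[(2)] Let $\X=[1/2,1]^d$. For every $n$ there is a model of degree at most $n$ in which every product design has efficiency at most $d\,5^d(n+1)^{-(d-1)}$ for estimating the intercept.
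\end{enumerate}
\end{theorem}

The example in part (2) is an extrapolation problem, as is the estimation of the maximal velocity $V$ in \eqref{rate}. Comparing Theorems \ref{thm1} and \ref{thm4}, we see that the determinant inequality of Theorem \ref{thm1} cannot be strengthened to an inequality in the Loewner ordering.

\begin{small}
\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem[Avron et~al.(2019)]{avron}
Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A. and Zandieh, A. (2019). A universal sampling method for reconstructing signals with simple Fourier transforms. In \emph{Proceedings of the 51st ACM Symposium on Theory of Computing}.

\bibitem[Borwein and Erd\'elyi(1995)]{be95}
Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer, New York.

\bibitem[Borwein and Erd\'elyi(2006)]{be06}
Borwein, P. and Erd\'elyi, T. (2006). Nikolskii-type inequalities for shift invariant function spaces. \emph{Proc. Amer. Math. Soc.}, 134:3243--3246.

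\bibitem[Chen and Price(2019)]{chenprice}
Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. In \emph{Proceedings of the 32nd Conference on Learning Theory}.

\bibitem[Dette and R\"oder(1996)]{dr96}
Dette, H. and R\"oder, I. (1996). Optimal product designs for multivariate regression with missing terms. \emph{Scand. J. Statist.}, 23:195--208.

\bibitem[Dette and R\"oder(1997)]{dr97}
Dette, H. and R\"oder, I. (1997). Optimal discrimination designs for multifactor experiments. \emph{Ann. Statist.}, 25:1161--1175.

\bibitem[Dette and R\"oder(2000)]{dr00}
Dette, H. and R\"oder, I. (2000). Online calculation of efficient designs for multi-factor models. \emph{Biometrical J.}, 42:349--362.

\bibitem[Erd\'elyi(2017)]{erd}
Erd\'elyi, T. (2017). Inequalities for exponential sums. \emph{Sb. Math.}, 208:433--464.

\bibitem[Erd\'elyi et~al.(2020)]{emm}
Erd\'elyi, T., Musco, C. and Musco, C. (2020). Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340.

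\bibitem[Hoel and Levine(1964)]{hl}
Hoel, P.~G. and Levine, A. (1964). Optimal spacing and weighting in polynomial prediction. \emph{Ann. Math. Statist.}, 35:1553--1560.

\bibitem[Kiefer and Wolfowitz(1960)]{kw}
Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366.

\bibitem[Lim and Studden(1988)]{limstu}
Lim, Y.~B. and Studden, W.~J. (1988). Efficient $D_s$-optimal designs for multivariate polynomial regression on the $q$-cube. \emph{Ann. Statist.}, 16:1225--1240.

\bibitem[Pukelsheim(2006)]{puk}
Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM, Philadelphia.

\bibitem[Rafaj{\l}owicz and Myszka(1992)]{rafmys}
Rafaj{\l}owicz, E. and Myszka, W. (1992). When product type experimental design is optimal? Brief survey and new results. \emph{Metrika}, 39:321--333.

\bibitem[Schorning et~al.(2017)]{sdkm}
Schorning, K., Dette, H., Kettelhake, K. and M\"oller, T. (2017). Optimal designs for enzyme inhibition kinetic models. arXiv:1709.04952.

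\bibitem[Schwabe(1998)]{schwabe}
Schwabe, R. (1998). Optimal designs for hierarchical interaction structures. \emph{J. Statist. Plann. Inference}, 70:181--190.

\bibitem[Schwabe and Wong(1997)]{sw97}
Schwabe, R. and Wong, W.~K. (1997). A relationship between efficiencies of marginal designs and the product design. \emph{Metrika}, 45:253--258.

\bibitem[Schwabe and Wong(1999)]{sw99}
Schwabe, R. and Wong, W.~K. (1999). Efficiency bounds for product designs in linear models. \emph{Ann. Inst. Statist. Math.}, 51:723--730.

\bibitem[Studden(1971)]{stu}
Studden, W.~J. (1971). Optimal designs for multivariate polynomial extrapolation. \emph{Ann. Math. Statist.}, 42:828--832.

\end{thebibliography}
\end{small}

\section{Appendix: Proofs}\label{sec5}

We use four standard facts.
\begin{enumerate}
\item[(F1)] For non-negative definite $m\times m$ matrices, $(\det N\det M)^{1/m}\le\tr(NM)/m$.
\item[(F2)] Let $A_+$ denote the positive part of a symmetric matrix $A$. If $A\le A'$ and $A'\ge0$, then $\tr A_+\le\tr A'$.
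\item[(F3)] A $D$-optimal design $\xi^*$ for a linear model with $m$ parameters satisfies $f^TM^{-1}(\xi^*)f\le m$ on the design space [\cite{kw}]. Equivalently, $\max g^2\le m\int g^2d\xi^*$ for every $g=\theta^Tf$.
\item[(F4)] If $q$ is a polynomial of degree at most $2n$ and $0\le\epsilon\le1/(16n^2)$, then $\max_{[0,1]}|q|\le2\max_{[\epsilon,1]}|q|$. This follows from Markov's inequality $\max_{[0,1]}|q'|\le8n^2\max_{[0,1]}|q|$ and the mean value theorem.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm1}}

The factors other than $x_i$ enter only through a random vector, which may depend on $x_i$ in any way.

\begin{lemma}\label{lem1}
Let $0\le a<1$, and let $\nu$ be the design on $[a,1]$ defined in Section \ref{sec31}. Let $D(x)=\operatorname{diag}(x^{\lambda_1},\dots,x^{\lambda_m})$ with $\lambda_1,\dots,\lambda_m\in\{0,\dots,n\}$, not necessarily distinct. Let $(v,X)$ be a bounded random element of $\mathbb{R}^m\times[a,1]$, and put
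\[
M=\E[D(X)vv^TD(X)],\qquad M'=\int\E[D(x)vv^TD(x)]\,d\nu(x).
\]
Then $\det M\le(\ell_n/2)^m\det M'$.
\end{lemma}

\textbf{Proof.} We compare both determinants with that of
\[
G=\int_0^2\E\big[D(x(t))vv^TD(x(t))\big]\,dt,
\]
where $x(t)$ is defined by \eqref{trafo} for all real $t$. The matrix $G$ and the matrix $N_1$ constructed below are modelled on the controllability and observability Gramians of linear systems theory.

\emph{Step 1: Normalisation.}
If $z^TGz=0$ for some $z\ne0$, then the polynomial $x\mapsto z^TD(x)v$ vanishes identically with probability one, and $\det M=0$. We may therefore assume that $G$ is positive definite. Put
\[
g(x)=G^{-1/2}D(x)v,\qquad F(t)=\E\big[g(x(t))g^T(x(t))\big],\qquad K(t)=\tr F(t).
\]
Then $\int_0^2F=I_m$ and $\int_0^2K=m$. The non-random invertible matrices $R_u=G^{-1/2}D(x(u))G^{1/2}$ satisfy
\begin{equation}\label{shift}
g(x(t+u))=R_u\,g(x(t)),\qquad t,u\in\mathbb{R}.
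\end{equation}

We also need a bound for $K$. Let $p$ be a polynomial of degree at most $n$, and let $L=\log(1/\bar a)$. Expansion in Legendre polynomials and the bound $|x'(t)|\le L/2$ on $[0,2]$ give
\[
\max_{[\bar a,1]}p^2\le\frac{(n+1)^2}{1-\bar a}\int_{\bar a}^1p^2(x)\,dx\le\frac{(n+1)^2L}{2(1-e^{-L})}\int_0^2p^2(x(t))\,dt .
\]
Here $L/(1-e^{-L})\le1+L\le1+\log(16n^2)\le2(n+1)$. Applying this to the components of $g$ and taking expectations, we obtain
\begin{equation}\label{Kbound}
K(t)\le (n+1)^3m=mB/2,\qquad 0\le t\le2 .
\end{equation}

\emph{Step 2: A quadratic form with a large determinant.}
For $0\le u\le1$, equation \eqref{shift} gives
\[
R_uR_u^T=\int_u^{2+u}F(t)\,dt\ge I_m-\int_0^uF(t)\,dt .
\]
By (F2), $\tr(I_m-R_uR_u^T)_+\le\int_0^uK$. The matrices $R_uR_u^T$ and $R_u^TR_u$ have the same eigenvalues. Hence $Y_u=I_m-(I_m-R_u^TR_u)_+$ satisfies
\begin{equation}\label{Y}
0<Y_u\le I_m,\qquad Y_u\le R_u^TR_u,\qquad \tr(I_m-Y_u)\le\int_0^uK(t)\,dt .
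\end{equation}
Put $N_1=\int_0^1Y_u\,du$, so that $0<N_1\le I_m$. For $0\le\tau\le1$ we have $\tau I_m-N_1\le\int_0^\tau(I_m-Y_u)\,du$. From (F2) and \eqref{Y} it follows that
\begin{equation}\label{major}
\tr(\tau I_m-N_1)_+\le\int_0^\tau\!\!\int_0^uK(t)\,dt\,du=\int_0^1(\tau-t)_+K(t)\,dt .
\end{equation}
Now use the identity
\[
-\log y=(1-y)_++\int_0^1(\tau-y)_+\,\frac{d\tau}{\tau^2},\qquad 0<y\le1 .
\]
Summing it over the eigenvalues of $N_1$, inserting \eqref{major} and using the identity again with $y=t$, we get
\begin{equation}\label{detN}
-\log\det N_1\le-\int_0^1K(t)\log t\,dt .
\end{equation}
Let $Z=\int_0^2|g(x(u))|^2du$. This random variable has expectation $m$. By \eqref{shift} and \eqref{Y},
\begin{equation}\label{point}
g^T(x(t))\,N_1\,g(x(t))\le\int_0^1|g(x(t+u))|^2du\le Z,\qquad 0\le t\le1 .
\end{equation}

The same construction applies to $R_{-u}$, because $R_{-u}R_{-u}^T\ge I_m-\int_{2-u}^2F$. It yields a matrix $N_2$ with $0<N_2\le I_m$ such that
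\begin{equation}\label{N2}
-\log\det N_2\le-\int_1^2K(t)\log(2-t)\,dt,\qquad
g^T(x(t))\,N_2\,g(x(t))\le Z\quad(1\le t\le2).
\end{equation}

\emph{Step 3: An upper bound for $\det M$.}
The matrix $N=(N_1^{-1}+N_2^{-1})^{-1}$ satisfies $N\le N_1$ and $N\le N_2$. By \eqref{point} and \eqref{N2}, the polynomial $g^T(x)Ng(x)$ is at most $Z$ on $[\bar a,1]$. If $a<\bar a$, then $\bar a=1/(16n^2)$ and (F4) applies. In either case the polynomial is at most $2Z$ on $[a,1]$. This holds for all $x$ simultaneously, so we may put $x=X$ and conclude that
\[
\tr\big(NG^{-1/2}MG^{-1/2}\big)=\E\big[g^T(X)Ng(X)\big]\le2m .
\]
Moreover,
\[
\frac1{\det N}=\frac{\det(N_1+N_2)}{\det N_1\det N_2}\le\frac{2^m}{\det N_1\det N_2}.
\]
Together with (F1), \eqref{detN} and \eqref{N2} this shows
\begin{equation}\label{up}
\log\frac{\det M}{\det G}\le m\log4-\int_0^2K(t)\log\delta(t)\,dt .
\end{equation}

\emph{Step 4: A lower bound for $\det M'$.}
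We have $G^{-1/2}M'G^{-1/2}=\int_0^2wF$. Let $z_1,\dots,z_m$ be orthonormal eigenvectors of this matrix. Each function $z_j^TF(t)z_j$ is a probability density on $[0,2]$, and their sum is $K(t)$. By Jensen's inequality,
\begin{equation}\label{low}
\log\frac{\det M'}{\det G}=\sum_{j=1}^m\log\int_0^2w(t)\,z_j^TF(t)z_j\,dt\ge\int_0^2K(t)\log w(t)\,dt .
\end{equation}
Subtracting \eqref{low} from \eqref{up} and inserting \eqref{dens} gives
\[
\log\frac{\det M}{\det M'}\le m\log\{8\log(eB)\}+\int_0^2K(t)\Big(\log\frac1{B\delta(t)}\Big)_+dt .
\]
By \eqref{Kbound} the last integral is at most $(mB/2)(2/B)=m$. Since $8e\log(eB)=\ell_n/2$, the lemma follows. \hfill$\Box$

\bigskip

To prove Theorem \ref{thm1}, let $(x_1,\dots,x_d)$ have distribution $\xi$, and put $D(x)=\operatorname{diag}(x^{\alpha_i})_{\alpha\in\A}$.

Suppose first that $0$ is not an interior point of $[a_i,b_i]$, and let $\zeta$ be the endpoint of larger modulus. Put $X=x_i/\zeta$ and $v=f(x_1,\dots,x_{i-1},\zeta,x_{i+1},\dots,x_d)$. Then $M=M(\xi)$ and $M'=M(\xi_{-i}\otimes\nu_i)$, and Lemma \ref{lem1} gives the assertion.

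If $a_i<0<b_i$, let $\zeta=a_i$ when $x_i<0$ and $\zeta=b_i$ otherwise. Define $X\in[0,1]$ and $v$ by the same formulas. Again $M=M(\xi)$. Bounding $vv^T$ by the sum of the two matrices that correspond to $\zeta=a_i$ and $\zeta=b_i$, we obtain $M'\le2M(\xi_{-i}\otimes\nu_i)$. The assertion now follows from Lemma \ref{lem1} with $a=0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}

We begin with one factor. For $\beta>0$ let $h_j(\beta)$ be the minimum of $\int_0^1p^2(x)x^{\beta-1}dx$ over all monic polynomials $p$ of degree $j$. It is attained by the monic orthogonal polynomial. The classical formula for the $L^2$-distance of a power from a M\"untz space [see \cite{be95}, Chapter 4] gives
\begin{equation}\label{h}
h_j(\beta)=\frac{(j!)^2}{(2j+\beta)\prod_{l=j}^{2j-1}(l+\beta)^2}.
\end{equation}
The orthonormal polynomials $p_j$ for the weight $x^{\beta-1}$ satisfy
\begin{equation}\label{chris}
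(1-x)\,x^\beta\sum_{j<k}p_j^2(x)\le k,\qquad 0\le x\le1 .
\end{equation}
This is an instance of the shift argument cited in the introduction. The functions $\varphi_j(t)=e^{-\beta t/2}p_j(e^{-t})$, $j<k$, are orthonormal in $L^2(0,\infty)$, and $\sum_{j<k}\varphi_j^2(t)$ is the maximum of $\varphi^2(t)$ over the unit ball of their span. For $u\ge0$ the shift $\varphi\mapsto\varphi(\cdot+u)$ maps this ball into itself. So the sum is non-increasing in $t$. As its integral is $k$, it is at most $k/t$, and \eqref{chris} follows from $1-e^{-t}\le t$.

Let $J_s=\{j\in\mathbb{N}_0:\bit(j)=s\}$, so that $|J_0|=1$ and $|J_s|=2^{s-1}$ for $s\ge1$.

\begin{lemma}\label{lem2}
Let $\gamma$ be a positive integer, $r=\lceil\log_2\gamma\rceil$ and $\sigma_s=\max\{2^{-s}\gamma,1\}$. For $j\in J_s$ put $\tau_j=\sigma_sh_j(2\gamma+\sigma_s)$. There are monic polynomials $q_j$ of degree $j$, and non-negative continuous functions $\omega_0,\dots,\omega_r$ on $[0,1]$ with sum at most $1$, such that
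\begin{equation}\label{loc}
x^{2\gamma}\sum_{j\in J_s}\frac{q_j^2(x)}{\tau_j}\le C_1|J_s|\,\omega_{\min\{s,r\}}(x),\qquad s\ge0,\quad 0\le x\le1,
\end{equation}
where $C_1=2048e^4$.
\end{lemma}

\textbf{Proof.} Put $\omega_0=1/4$ and $\omega_c(x)=\sigma_c(1-x)x^{\sigma_c}/4$ for $1\le c\le r$. If $1\le c<r$, then $\sigma_c=2^{-c}\gamma$, and for $x=e^{-t}$
\[
4\omega_c(x)\le\sigma_cte^{-\sigma_ct}\le2\int_{\sigma_ct/2}^{\sigma_ct}e^{-u}du .
\]
The intervals of integration do not overlap, so these functions $\omega_c$ have sum at most $1/2$. As $\sigma_r=1$, we also have $\omega_r\le1/4$, and the total is at most $1$.

For $s=0$ we have $q_0=1$ and $\tau_0=1/3$, and \eqref{loc} is clear. Let $s\ge1$ and $j\in J_s$. Write $\sigma=\sigma_s$, $\beta=2\gamma-\sigma$ and $\beta'=2\gamma+\sigma$. Then
\[
\gamma\le\beta\le\beta'\le3\gamma,\qquad \sigma j\le\max\{\gamma,j\}\le j-1+\gamma,\qquad \gamma/j\le2\sigma .
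\]
The denominator of $h_{j-1}(\beta)$ in \eqref{h} consists of $2j-1$ factors $l+\beta$ with $l\ge j-1$. Hence
\[
\frac{h_{j-1}(\beta)}{h_{j-1}(\beta')}\le\Big(1+\frac{2\sigma}{j-1+\gamma}\Big)^{2j-1}\le e^4 .
\]
Formula \eqref{h} also gives
\[
\frac{h_{j-1}(\beta')}{h_j(\beta')}=\frac{(2j+\beta')(2j-2+\beta')}{j^2}\Big(\frac{2j-1+\beta'}{j-1+\beta'}\Big)^2\le4\Big(2+\frac{3\gamma}{j}\Big)^2\le256\sigma^2 .
\]
Define $q_j(x)=(x-1)\sqrt{h_{j-1}(\beta)}\,p_{j-1}(x)$, where $p_{j-1}$ is orthonormal for the weight $x^{\beta-1}$ and has a positive leading coefficient. Then $q_j$ is monic, and
\[
\frac{x^{2\gamma}q_j^2(x)}{\tau_j}\le256e^4\,\sigma(1-x)x^\sigma\cdot(1-x)x^\beta p_{j-1}^2(x).
\]
Sum over $j\in J_s$ and apply \eqref{chris} with $k=2^s=2|J_s|$. Since $\sigma(1-x)x^\sigma\le4\omega_{\min\{s,r\}}(x)$, we obtain \eqref{loc}. \hfill$\Box$

\bigskip

We now apply Lemma \ref{lem2} to each $\gamma_i$ and mark the resulting objects with the index $i$. Put
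\[
\tau_\alpha=\prod_{i=1}^d\tau_{i,\alpha_i},\qquad
\bar\tau=\Big(\prod_{\alpha\in\Lambda}\tau_\alpha\Big)^{1/m},\qquad
Q_c(\xi)=\int\prod_{i=1}^d\omega_{i,c_i}(x_i)\,d\xi(x).
\]
The numbers $Q_c(\xi)$ do not depend on $\Lambda$, and $\sum_cQ_c(\xi)\le1$. We claim that, with $C_0=2C_1$, every design $\xi$ and every probability vector $(\rho_c)$ satisfy
\begin{equation}\label{two}
\Phi(\xi)\le C_0^d\,\bar\tau\prod_cQ_c(\xi)^{\pi_c},\qquad
\Phi\Big(\sum_c\rho_c\mu_c\Big)\ge\bar\tau\prod_c\rho_c^{\pi_c}.
\end{equation}
Order the elements of $\Lambda$ by total degree, breaking ties arbitrarily.

\emph{The first inequality.}
Since $\Lambda$ is a lower set, the functions $g_\alpha(x)=x^\gamma\prod_iq_{i,\alpha_i}(x_i)$, $\alpha\in\Lambda$, arise from the components of $f$ by a triangular transformation with unit diagonal. Put $u_\alpha=\tau_\alpha^{-1}\int g_\alpha^2\,d\xi$. Hadamard's inequality gives $\Phi(\xi)\le\bar\tau(\prod_{\alpha\in\Lambda}u_\alpha)^{1/m}$.

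Call a set $J=J_{s_1}\times\dots\times J_{s_d}$ a cell. The scale has a constant value $c$ on $J$, and multiplying the inequalities \eqref{loc} shows that
\[
\sum_{\alpha\in J\cap\Lambda}u_\alpha\le C_1^d\,|J|\,Q_c(\xi).
\]
If $J$ meets $\Lambda$ and $\alpha\in J$, then $(\lfloor\alpha_i/2\rfloor)_i$ lies below every element of $J$ and therefore belongs to $\Lambda$. The halving map is at most $2^d$-to-one, so the cells which meet $\Lambda$ have at most $2^dm$ elements in total. If $Q_{c(\alpha)}(\xi)=0$ for some $\alpha\in\Lambda$, then $\Phi(\xi)=0$. Otherwise
\[
\Big(\prod_{\alpha\in\Lambda}\frac{u_\alpha}{Q_{c(\alpha)}(\xi)}\Big)^{1/m}\le\frac1m\sum_{\alpha\in\Lambda}\frac{u_\alpha}{Q_{c(\alpha)}(\xi)}\le(2C_1)^d,
\]
which proves the first inequality in \eqref{two}.

\emph{The second inequality.}
Let $\xi=\sum_c\rho_c\mu_c$. The determinant of $M(\xi)$ is the product, over $\alpha\in\Lambda$, of the squared $L^2(\xi)$-distances of $x^{\gamma+\alpha}$ from the span of its predecessors. For $c=c(\alpha)$ this squared distance is at least $\rho_c$ times the corresponding one in $L^2(\mu_c)$.

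Let $P$ be the product of the monic orthogonal polynomials of degrees $\alpha_i$ for the weights $x_i^{2\gamma_i+\sigma_{i,c_i}-1}$. Every predecessor $\alpha'$ of $\alpha$ has $\alpha_i'<\alpha_i$ for some $i$, so $x^\gamma P$ is orthogonal to $x^{\gamma+\alpha'}$ in $L^2(\mu_c)$. Moreover, $x^\gamma P-x^{\gamma+\alpha}$ lies in the span of the predecessors. The squared distance in $L^2(\mu_c)$ is therefore $\int x^{2\gamma}P^2d\mu_c$. This equals $\tau_\alpha$, because $\sigma_{i,c_i}=\sigma_{i,\bit(\alpha_i)}$. Hence $\det M(\xi)\ge\prod_{\alpha}\rho_{c(\alpha)}\tau_\alpha$, and \eqref{two} is proved.

\emph{Conclusion.}
Gibbs' inequality gives $\prod_cQ_c(\xi)^{\pi_c}\le e^{-H(\pi)}$. Taking $\rho=\pi$ in \eqref{two} we obtain
\begin{equation}\label{opt}
\bar\tau e^{-H(\pi)}\le\Phi\Big(\sum_c\pi_c\mu_c\Big)\le\max_\xi\Phi(\xi)\le C_0^d\,\bar\tau e^{-H(\pi)},
\end{equation}
which proves (1). If $\xi$ is a product design, then $Q_c(\xi)$ factorises and Gibbs' inequality can be applied to each factor. Conversely, the choice $\rho=\pi^{(1)}\otimes\dots\otimes\pi^{(d)}$ makes $\sum_c\rho_c\mu_c$ a product design. Thus
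\[
\bar\tau e^{-\sum_iH(\pi^{(i)})}\le\max_{\xi\text{ product}}\Phi(\xi)\le C_0^d\,\bar\tau e^{-\sum_iH(\pi^{(i)})},
\]
and comparison with \eqref{opt} proves (2). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm3}}

The lower bounds follow from Corollary \ref{cor1}. For the upper bounds we first work on $[0,1]^d$. Fix an integer $r\ge1$ and let $\gamma=(2^{2r},\dots,2^{2r})$. For $k\in\{0,\dots,2r\}^d$ put
\[
\Lambda_k=\{\alpha\in\mathbb{N}_0^d:\ \alpha_i<2^{k_i},\ i=1,\dots,d\}.
\]
On these sets $c(\alpha)=(\bit(\alpha_i))_i$, and all models built from them have degree at most $n'=2^{2r+1}$. If $\alpha$ is uniform on $\Lambda_k$, then $\bit(\alpha_i)\le k_i$ and
\begin{equation}\label{bits}
\mathbb{P}(\bit(\alpha_i)=s)\le2^{s-k_i},\qquad \E[k_i-\bit(\alpha_i)]=\sum_{j=1}^{k_i}2^{-j}\le1 .
\end{equation}
By Gibbs' inequality with the weights $2^{-j-1}$, an $\mathbb{N}_0$-valued random variable $W$ satisfies
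\begin{equation}\label{ent}
H(W)\le(1+\E W)\log2 .
\end{equation}

\emph{Step 1: Product designs on the unit cube.}
The assertion on $P_n$ is trivial for $d=1$, so let $d\ge2$. For $l=1,\dots,r$ form a vector $k(l)$ of length $d$ by concatenating copies of $(l,r-l)$ and, if $d$ is odd, one copy of $(l,l,2r-2l)$. Then $k_1(l)=l$, each map $l\mapsto k_i(l)$ is injective, and $\sum_ik_i(l)$ does not depend on $l$. So the sets $\Lambda_{k(l)}$ have a common cardinality $m_0$. Consider the lower set
\[
\Lambda=\bigcup_{l=1}^r\Lambda_{k(l)} .
\]
The sets $\{\alpha\in\Lambda_{k(l)}:\bit(\alpha_1)=l\}$ are disjoint and have $m_0/2$ elements each. Hence $|\Lambda|\ge rm_0/2$.

Let $\alpha$ be uniform on $\Lambda$, and let $l(\alpha)$ be the smallest $l$ with $\alpha\in\Lambda_{k(l)}$. The distribution of $(l(\alpha),\alpha)$ is bounded by twice the uniform distribution on the $rm_0$ pairs $(l,\alpha)$ with $\alpha\in\Lambda_{k(l)}$. Therefore \eqref{bits} gives
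\[
\pi^{(i)}_s\le\frac2r\sum_{l:\,k_i(l)\ge s}2^{s-k_i(l)}\le\frac4r,\qquad
\E\big[k_i(l(\alpha))-\bit(\alpha_i)\big]\le2 .
\]
The first bound implies $H(\pi^{(i)})\ge\log(r/4)$. The scale $c(\alpha)$ is determined by $l(\alpha)$ and the $d$ non-negative integers $k_i(l(\alpha))-\bit(\alpha_i)$. So the second bound and \eqref{ent} imply $H(\pi)\le\log r+d\log8$. It follows that $\Delta(\pi)\ge(d-1)\log r-d\log32$, and Theorem \ref{thm2} yields
\begin{equation}\label{Pcube}
\max_{\xi\text{ product}}\eff_D(\xi,\gamma+\Lambda)\le(32C_0)^d\,r^{-(d-1)} .
\end{equation}

\emph{Step 2: Common designs on the unit cube.}
Let $d\ge1$ and let $\xi$ be any design. For $k\in\{1,\dots,r\}^d$ let $\pi[k]$ be the distribution of the scale on $\Lambda_k$. By \eqref{bits} and \eqref{ent}, $H(\pi[k])\le d\log4$. Thus \eqref{two} and \eqref{opt} give
\[
\eff_D(\xi,\gamma+\Lambda_k)\le(4C_0)^d\prod_cQ_c(\xi)^{\pi[k]_c}.
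\]
By \eqref{bits} and the independence of the coordinates on $\Lambda_k$, the average $\bar\pi$ of the $r^d$ distributions $\pi[k]$ satisfies $\bar\pi_c\le(2/r)^d$. Taking the geometric mean over $k$ and bounding the resulting weighted geometric mean by the arithmetic one, we obtain
\begin{equation}\label{Ucube}
\min_k\eff_D(\xi,\gamma+\Lambda_k)\le(4C_0)^d\sum_c\bar\pi_cQ_c(\xi)\le(8C_0)^d\,r^{-d}.
\end{equation}

\emph{Step 3: Arbitrary boxes.}
For $n\ge16$ choose $r=\lfloor\frac14\log_2n\rfloor$ and the even integer $p=2\lfloor\sqrt n/4\rfloor$. Then $n'\le2\sqrt n$ and $pn'\le n$. Let $\zeta_i$ be an endpoint of $[a_i,b_i]$ of largest modulus. The map $y_i=(x_i/\zeta_i)^p$ sends $\X$ onto a box $\mathcal{Y}=\prod_i[\epsilon_i^p,1]$, where the numbers $\epsilon_i\in[0,1)$ depend only on $\X$. For $n\ge n_0(\X)$ we have $\epsilon_i^p\le1/(16n'^2)$ for all $i$.

Let $\A$ be one of the models of Steps 1 and 2. The model $p\A=\{p\alpha:\alpha\in\A\}$ on $\X$ has degree at most $n$. In the coordinates $y$ it is the model $\A$ on $\mathcal{Y}$, and product designs are mapped to product designs. Let $\xi^*$ be $D$-optimal for $\A$ on $\mathcal{Y}$. By (F3), and by (F4) applied to each variable in turn, $f^TM^{-1}(\xi^*)f\le2^dm$ on $[0,1]^d$. By (F1), every design $\xi$ on $[0,1]^d$ then satisfies $\Phi(\xi)\le2^d\Phi(\xi^*)$. Consequently the efficiency of a design relative to $\mathcal{Y}$ is at most $2^d$ times its efficiency relative to $[0,1]^d$. From \eqref{Pcube} and \eqref{Ucube} we conclude that
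\[
P_n(\X)\le(64C_0)^d\,r^{-(d-1)},\qquad U_n(\X)\le(16C_0)^d\,r^{-d}.
\]
The theorem follows, because $r\ge\frac18\log_2n$ and $d\le2(d-1)$ for $d\ge2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm4}}

\textbf{(1)} Let $\rho_i$ be the $D$-optimal design for polynomial regression of degree $n$ on $[a_i,b_i]$, and let $g=\theta^Tf$. Applying (F3) to the variables $x_2,\dots,x_d$ in turn gives
\[
g^2(x)\le(n+1)^{d-1}\int g^2(x_1,y_2,\dots,y_d)\,d\rho_2(y_2)\cdots d\rho_d(y_d),\qquad x\in\X.
\]
Integration with respect to $\xi$ proves the assertion with $\tilde\xi=\xi_1\otimes\rho_2\otimes\dots\otimes\rho_d$, where $\xi_1$ is the first marginal of $\xi$.

\medskip
\noindent
\textbf{(2)} The total degree $|\alpha|=\sum_i\alpha_i$ takes $dn+1$ values on $\{0,\dots,n\}^d$. Hence some value $k$ is taken at least $(n+1)^{d-1}/d$ times. Consider the lower set
\[
\A=\{\alpha\in\{0,\dots,n\}^d:\ |\alpha|\le k\}.
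\]
By \eqref{var}, $v_0(\xi)$ is the supremum of $g^2(0)/\int g^2d\xi$ over all $g=\theta^Tf$ with $g(0)\neq0$. Let $T_j$ be the Chebyshev polynomial of the first kind, and put $\kappa=(3+2\sqrt2)^2>33$. Then $\kappa^j/4\le T_j^2(3)\le\kappa^j$.

The map $x\mapsto4x-3$ sends $[1/2,1]$ to $[-1,1]$ and $0$ to $-3$. By \cite{hl} there is a design $\rho$ on $[1/2,1]$ with $p^2(0)\le T_k^2(3)\int p^2d\rho$ for all polynomials $p$ of degree at most $k$. Following the idea of \cite{stu}, we place this design on a line through the point of extrapolation, here the diagonal of $\X$. Since $g(x,\dots,x)$ has degree at most $k$, we obtain
\begin{equation}\label{diag}
\inf_\xi v_0(\xi)\le\kappa^k .
\end{equation}

Now let $\xi=\xi_1\otimes\dots\otimes\xi_d$, and assume first that all marginals have infinite support. Let $p_{i,j}$ be the orthonormal polynomials of $\xi_i$. As $\A$ is a lower set, their products form an orthonormal basis of the model, and
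\begin{equation}\label{vsum}
v_0(\xi)=\sum_{\alpha\in\A}\prod_{i=1}^dp_{i,\alpha_i}^2(0).
\end{equation}
The sum $\sum_{j\le l}p_{i,j}^2(0)$ is the maximum of $p^2(0)/\int p^2d\xi_i$ over all non-zero polynomials of degree at most $l$. The choice $p(x)=T_l(4x-3)$ gives
\[
\sum_{j\le l}p_{i,j}^2(0)\ge\frac{\kappa^l}{4}\ge\sum_{j\le l}\frac{\kappa^j}{5},\qquad l\ge0 .
\]
If all coordinates of $\alpha\in\A$ except one are fixed, the remaining coordinate runs through a set of the form $\{0,\dots,l\}$. We may therefore replace $p_{i,j}^2(0)$ by $\kappa^j/5$ in \eqref{vsum}, for one $i$ at a time, without increasing the sum. This yields
\begin{equation}\label{prodvar}
v_0(\xi)\ge5^{-d}\sum_{\alpha\in\A}\kappa^{|\alpha|}\ge\frac{(n+1)^{d-1}}{d\,5^d}\,\kappa^k .
\end{equation}

For a general product design $\xi$, mix each marginal with the uniform distribution, giving the latter the weight $\epsilon$. The resulting product design $\xi^\epsilon$ satisfies $M(\xi^\epsilon)\ge(1-\epsilon)^dM(\xi)$, so that $v_0(\xi)\ge(1-\epsilon)^dv_0(\xi^\epsilon)$. Letting $\epsilon\to0$ shows that the lower bound \eqref{prodvar} holds for every product design. Comparison with \eqref{diag} completes the proof. \hfill$\Box$

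\end{document}
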